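\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools, amssymb, amsthm, tikz}
\usepackage[hidelinks]{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\Mom}[3]{{}_{#1}\|#2\|_{#3}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Ambidextrous Degree Sequence Bounds\\ by Counting Anagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Pessimistic cardinality estimation bounds the size of a join by bounding
    entropies with statistics of the input relations.  The
    \emph{ambidextrous} bound of Lin and Wang says that, for a random row
    $(X, Y)$ of a finite binary relation and for real $p, q \ge 1$, the
    quantity $p H(Y|X) + I(X; Y) + q H(X|Y)$ is at most the logarithm of a
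    bivariate moment of the degrees.  Their proof combines three applications
    of Jensen's inequality.

    We give a counting proof that uses no convexity.  Step 1: List $n$ rows
    with the frequencies of $(X, Y)$.  Step 2: Shuffle the list in every
    possible way and count the results with Stirling's estimate.  Step 3:
    Observe that a subrelation cannot have a larger moment than the relation
    containing it.  The shuffling is the classical method of types.  The same
    steps prove the later caterpillar bounds.  We also show that the
    ambidextrous bound holds for all relations at exactly those real $(p, q)$
    where the observation in step 3 does.
\end{abstract}

\section{Introduction}

    A query optimizer must commit to a join order before it has seen any
    intermediate result.  It therefore values guaranteed upper bounds on join
    sizes, and supplying them is known as \emph{pessimistic cardinality
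    estimation}.

    The customary test case is the triangle count $\#_\Delta \coloneqq
    |R_1(A, B) \land R_2(B, C) \land R_3(C, A)|$.  From table sizes alone,
    Atserias, Grohe, and Marx \cite{AGM13} obtain
    \[
        \#_\Delta^2 \le |R_1| \cdot |R_2| \cdot |R_3|.
    \]
    Let $\deg_R(a)$ be the number of rows of $R$ with first entry $a$, and
    $\deg_R(b)$ the number with second entry $b$.  The PANDA bounds
    \cite{ANS17} bring in the largest degrees, as in
    \[
        \#_\Delta \le |R_1| \cdot \max_{b\in B} \deg_{R_2}(b).
    \]

\subsection{From claws to claw pairs}

    Abo Khamis, Nakos, Olteanu, and Suciu \cite{ANO24} derive both estimates,
    and many more, from Shannon-type inequalities and one fact about a random
    row $(X, Y)$ of a relation $R \subseteq A \times B$: for $p > 0$,
    \begin{equation}
        H(X) + p H(Y|X) \le \ln \sum_{a\in A} \deg_R(a)^p.      \label{dex}
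    \end{equation}
    Lin and Wang \cite{LW25} let both columns contribute.  They define the
    \emph{bivariate moment}
    \[
        \Mom{p}{R}{q} \coloneqq
        \sum_{(a,b)\in R} \deg_R(a)^{p-1} \deg_R(b)^{q-1},
    \]
    and their main theorem is the \emph{ambidextrous bound}
    \begin{equation}
        p H(Y|X) + I(X; Y) + q H(X|Y) \le \ln \Mom{p}{R}{q}
        \qquad \text{for real } p, q \ge 1.                     \label{ambi}
    \end{equation}
    At integer exponents, the sum in \eqref{dex} counts claws and the one in
    \eqref{ambi} counts claw pairs.  Fractional exponents matter as well; for
    instance, \cite{LW25} deduces
    \begin{equation}
        \#_\Delta^3 \le \Mom{4/3}{R_1}{5/3} \cdot
        \Mom{4/3}{R_2}{5/3} \cdot \Mom{4/3}{R_3}{5/3}.          \label{345}
    \end{equation}
    A sequel \cite{LW26} goes on from claw pairs to caterpillars.  All three
    papers handle real exponents by applying Jensen's inequality to
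    conditional distributions and then once more to combine the results.

\subsection{Our contributions}

    We prove \eqref{ambi}, for all real $p, q \ge 1$ and all distributions,
    by counting.  Since $H(X, Y) = H(Y|X) + I(X; Y) + H(X|Y)$, its left-hand
    side is
    \begin{equation}
        L \coloneqq H(X, Y) + (p - 1) H(Y|X) + (q - 1) H(X|Y).  \label{L}
    \end{equation}
    Compare this with a \emph{biregular} relation $S$, one whose first
    entries all have some degree $\alpha$ and whose second entries all have
    some degree $\beta$:
    \[
        \ln \Mom{p}{S}{q} = \ln |S| + (p - 1) \ln \alpha + (q - 1) \ln \beta.
    \]
    So $L$ already has the shape of a log-moment.  We show that it is one, up
    to a factor of $n$ and a vanishing error, for a biregular $S$ inside the
    $n$th Cartesian power of $R$.  Then \eqref{ambi} only says that the part
    has no larger a moment than the whole.

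    The construction of $S$ is not ours.  It is a joint type class
    \cite{Csi98}.  Chan \cite{Cha01} and Chan and Yeung \cite{ChY02} used its
    symmetry to turn entropies into cardinalities, and Ruzsa \cite{Ruz09}
    used the same device to deduce entropy inequalities from inequalities
    between sizes of sets (see also \cite{EsS18}).  Closest to our setting,
    Szegedy \cite{Sze15} realizes the entropic quantities of a random pair as
    limits of logarithmic homomorphism densities in edge-transitive bipartite
    graphs.  In database theory, such constructions serve to show that
    entropic bounds are tight \cite{GoT17,ANS17}.  Removing an error term by
    taking powers is the tensor power trick \cite{Tao08}.  Our contribution
    is the observation that this device reduces \eqref{ambi} to an inclusion
    of sets, which we have not seen elsewhere.

    There are two by-products.  The proof extends to degree-weighted counts
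    of any tree with nonnegative real exponents, which covers the caterpillar
    bounds.  With one counterexample added, it also determines all real
    $(p, q)$ at which the inequality in \eqref{ambi} always holds.

    Section~\ref{sec:old} recalls the old proof and the one classical count
    that we need.  Section~\ref{sec:new} gives the new proof and its
    by-products.  Lemma~\ref{lem:anagram} and Section~\ref{sec:proof}
    together form the complete proof of \eqref{ambi}.

\section{The Old Proof and an Older Count}                    \label{sec:old}

    Relations are finite and nonempty throughout.  (For $p, q \ge 1$, an
    infinite relation has an infinite moment, so nothing is lost.)  We write
    $P$ for probability mass functions and set $0 \ln 0 \coloneqq 0$.

\subsection{A three-estimate proof}

    The proof in \cite{LW25} establishes
    \begin{align}
        H(Y|X) & \le \E \ln \deg_R(X),                          \label{J1}
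        \\ H(X|Y) & \le \E \ln \deg_R(Y),                       \label{J2}
        \\ H(X, Y) + \E \ln \bigl( \deg_R(X)^{p-1} \deg_R(Y)^{q-1} \bigr)
        & \le \ln \Mom{p}{R}{q},                                \label{J3}
    \end{align}
    each by Jensen's inequality, and adds them with weights $p - 1$, $q - 1$,
    and $1$.  For integers $p$ and $q$, one may instead bound the entropy of
    a random claw pair \cite[Section~IV]{LW26}, but that argument does not
    reach the exponents in \eqref{345}.  We use none of this below.

\subsection{Counting anagrams}

    An \emph{anagram} of a word is any rearrangement of its letters.  Their
    number is Boltzmann's original route to entropy.

    \begin{lemma} [anagrams]                              \label{lem:anagram}
        Let $Z$ be a random letter from a fixed finite alphabet.  As $n \to
        \infty$, a word of length $n$ in which each letter $c$ occurs $k_c =
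        n P(c) + O(1)$ times has $e^{n H(Z) + o(n)}$ distinct anagrams.
    \end{lemma}

    \begin{proof}
        Comparing $\ln k!$ with the integral of the increasing function $\ln$
        gives Stirling's estimate in its crude form, $\ln k! = k \ln k - k +
        O(\ln n)$ for $0 \le k \le n$.  Therefore
        \[
            \frac1n \ln \frac{n!}{\prod_c k_c!}
            = -\sum_c \frac{k_c}{n} \ln \frac{k_c}{n} + o(1)
            = H(Z) + o(1).                                          \qedhere
        \]
    \end{proof}

\section{Our New Counting Proof}                              \label{sec:new}

    We prove \eqref{ambi} first.  The later subsections reuse the argument
    for trees, compare it with the old one, and examine the restriction
    $p, q \ge 1$.

\subsection{Proof of the ambidextrous bounds}               \label{sec:proof}

    Let $R^n$ relate the words $x \in A^n$ and $y \in B^n$ when $(x_i, y_i)
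    \in R$ for every $i$.  The degree of a word is the product of the degrees
    of its letters, so $\Mom{p}{R^n}{q}$ is just $(\Mom{p}{R}{q})^n$
    multiplied out.

    \begin{theorem} [main; Theorem~3 of \cite{LW25}]         \label{thm:main}
        For all real $p, q \ge 1$, every relation $R \subseteq A \times B$,
        and every random pair $(X, Y)$ with values in $R$,
        \[ p H(Y|X) + I(X; Y) + q H(X|Y) \le \ln \Mom{p}{R}{q}. \]
    \end{theorem}

    \begin{proof}
        Make a list of $n$ rows in which each $(a, b) \in R$ occurs $n P(a,
        b)$ times, rounded up or down.  Its two columns form a pair of words
        $(x, y)$.  Let $S \subseteq R^n$ be the set of all pairs of columns
        obtainable by shuffling the rows.

        By Lemma~\ref{lem:anagram}, $S$ has $e^{n H(X, Y) + o(n)}$ elements,
        and their first entries are the $e^{n H(X) + o(n)}$ anagrams of $x$.
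        Shuffling preserves $S$ and can carry any of these anagrams to any
        other.  So they all have the same degree in $S$, which must be the
        quotient $e^{n H(Y|X) + o(n)}$.  Likewise, every second entry has
        degree $e^{n H(X|Y) + o(n)}$.  With $L$ as in \eqref{L}, we get
        \begin{equation}
            e^{n L + o(n)} = \Mom{p}{S}{q}
            \le \Mom{p}{R^n}{q} = (\Mom{p}{R}{q})^n,            \label{chain}
        \end{equation}
        because enlarging $S$ to $R^n$ adds positive terms and, as $p, q \ge
        1$, decreases none.  Take logarithms, divide by $n$, and let $n \to
        \infty$.
    \end{proof}

    Figure~\ref{fig:hexagon} shows $S$ for the Z-shaped relation that serves
    as the running example in \cite{LW25}.

\begin{figure}[ht]
    \centering
    \begin{tikzpicture} [line cap=round, line join=round]
        \node (a1) at (0, 1.6) {$1$};
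        \node (a3) at (0, 0.4) {$3$};
        \node (b2) at (1.6, 1.6) {$2$};
        \node (b4) at (1.6, 0.4) {$4$};
        \draw [thick] (a1) -- (b2) (a3) -- (b2) (a3) -- (b4);
        \node at (4.6, 1) {$\begin{array}{cc}
            x & y \\ \hline 1 & 2 \\ 3 & 2 \\ 3 & 4
        \end{array}$};
        \node (x1) at (7.6, 2) {$133$};
        \node (x2) at (7.6, 1) {$313$};
        \node (x3) at (7.6, 0) {$331$};
        \node (y1) at (10.2, 2) {$224$};
        \node (y2) at (10.2, 1) {$242$};
        \node (y3) at (10.2, 0) {$422$};
        \draw [thick] (x1) -- (y1) (x1) -- (y2) (x2) -- (y1)
            (x2) -- (y3) (x3) -- (y2) (x3) -- (y3);
    \end{tikzpicture}
    \caption{
        The relation $\{(1, 2), (3, 2), (3, 4)\}$ [left] has unequal degrees.
        The uniform distribution with $n = 3$ gives a list [middle] whose six
        shuffles form a biregular relation $S$ [right].
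    }                                                     \label{fig:hexagon}
\end{figure}

\subsection{How to derive the caterpillar bounds and more?}

    The chain \eqref{chain} works for any statistic that grows with the
    relation, respects Cartesian powers, and agrees with a bivariate moment
    on biregular relations.  Trees provide such statistics.

    Let $T$ be a tree with at least one edge and with color classes $U$ and
    $V$.  Give each vertex $v$ a real exponent $r_v \ge 0$, and put
    \[
        F(R) \coloneqq \sum_\varphi \prod_{v\in U\cup V}
        \deg_R(\varphi(v))^{r_v},
    \]
    where $\varphi$ runs over the homomorphisms from $T$ to $R$, i.e., the
    maps that send $U$ into $A$, $V$ into $B$, and edges to rows of $R$.

    \begin{proposition} [trees]                              \label{pro:tree}
        Set $p \coloneqq |V| + \sum_{u\in U} r_u$ and $q \coloneqq |U| +
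        \sum_{v\in V} r_v$.  Every random pair $(X, Y)$ with values in $R$
        satisfies $p H(Y|X) + I(X; Y) + q H(X|Y) \le \ln F(R)$.
    \end{proposition}

    \begin{proof}
        Take $S$ as before, and call its two degrees $\alpha$ and $\beta$.
        Build a homomorphism into $S$ by placing one edge, in $|S|$ ways, and
        growing the tree from there.  Each further vertex of $V$ has $\alpha$
        choices and each further vertex of $U$ has $\beta$ choices.  Hence
        $F(S) = |S| \alpha^{p-1} \beta^{q-1} = e^{n L + o(n)}$.  Since all
        $r_v \ge 0$, we have $F(S) \le F(R^n)$.  A homomorphism into $R^n$ is
        an $n$-tuple of homomorphisms into $R$ and degrees multiply, so
        $F(R^n) = F(R)^n$.  Conclude as in Theorem~\ref{thm:main}.
    \end{proof}

    The paths on three, four, and five vertices give the three inequalities
    of \cite[Theorem~7]{LW26}.

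\subsection{Advantage over the old proof}

    The old proof is itself short, so we should say what is being simplified.
    That proof introduces the expected log-degrees as intermediate
    quantities, makes three convexity estimates against three different
    distributions, and weights them so that the intermediates cancel.  The
    new proof has a single inequality, the middle of \eqref{chain}, and it
    holds term by term.  No convexity is hidden in Lemma~\ref{lem:anagram},
    which evaluates a multinomial coefficient and involves neither $R$ nor
    its degrees.  We never need an entropy inequality, not even $H(X) \le \ln
    |A|$.  The proof also gives \eqref{ambi} a counting explanation at
    fractional exponents, where there are no claw pairs to count.

    The price is Stirling's estimate and a limit.  Because of the limit, the
    new proof does not identify the cases of equality, which can be read off
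    from \eqref{J1}--\eqref{J3}.

\subsection{An unavoidable restriction}

    The hypothesis $p, q \ge 1$ entered only to make the moment grow with the
    relation.  One might hope that a finer argument could do without this
    monotonicity.  It cannot.

    \begin{proposition} [monotone iff valid]                \label{pro:range}
        For real $p$ and $q$, the following are equivalent.
        \begin{itemize}
            \item[(a)] $\Mom{p}{S}{q} \le \Mom{p}{R}{q}$ for all relations
                $S \subseteq R$.
            \item[(b)] $L \le \ln \Mom{p}{R}{q}$ for every relation $R$ and
                every random pair with values in $R$.
            \item[(c)] Either $p, q \ge 1$, or one of $p$ and $q$ equals $1$
                and the other is nonnegative.
        \end{itemize}
    \end{proposition}

    \begin{proof}
        (a) $\Rightarrow$ (b).  The two equalities in \eqref{chain} hold for
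        all real $p$ and $q$, and (a) supplies the inequality.

        (b) $\Rightarrow$ (c).  By symmetry, it suffices to assume $p < 1$
        and deduce $q = 1$ and $p \ge 0$.  Let $R$ have the rows $(i, 0)$ and
        $(i, i)$ for $1 \le i \le m$, so that $\Mom{p}{R}{q} = 2^{p-1} (m^q +
        m)$.  The uniform distribution on the rows $(i, 0)$ has $L = q \ln
        m$, and the one on the rows $(i, i)$ has $L = \ln m$.  Thus
        \[ \max(m^q, m) \le 2^{p-1} (m^q + m). \]
        If $q \ne 1$, dividing by the left-hand side and letting $m \to
        \infty$ gives $1 \le 2^{p-1}$, contrary to $p < 1$.  So $q = 1$, and
        the display becomes $1 \le 2^p$.

        (c) $\Rightarrow$ (a).  For $p, q \ge 1$, compare term by term as
        before.  For $q = 1$, the moment is the sum of $\deg_R(a)^p$ over all
        $a$ of positive degree, and this cannot decrease as $R$ grows if $p
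        \ge 0$.  The case $p = 1$ is symmetric.
    \end{proof}

    The case $q = 1$ shows that the counting proof also yields \eqref{dex},
    including the range $0 < p < 1$ that Theorem~\ref{thm:main} leaves out.

\section{Conclusions}

    Shuffling a long list of rows produces a biregular subrelation of $R^n$
    whose size and two degrees grow at the rates $H(X, Y)$, $H(Y|X)$, and
    $H(X|Y)$.  The claw, claw-pair, and caterpillar bounds each state that
    some statistic is no larger on this subrelation than on $R^n$.  A natural
    next step is to look for other statistics that are monotone,
    multiplicative, and cheap to compute, since their values on biregular
    relations will tell which entropy bound they provide.

\end{document}
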